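# A law of inertia for self-adjoint differential-algebraic equations of arbitrary index

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear self-adjoint differential-algebraic equations with $C^\infty$ coefficients on a compact interval, such as the optimality systems of linear-quadratic control. From a derivative array with half-integer exponents we construct a symmetric matrix function $\hat R_\ell$. The equation is regular with strangeness index at most $\ell$ if and only if this array has constant rank and $\hat R_\ell$ is pointwise nonsingular. Every regular self-adjoint equation is congruent, by an invertible differential operator, to $\operatorname{diag}(J\frac{d}{dt},I,-I)$, and the block sizes are complete invariants. No rank condition beyond regularity is needed.

For a control problem with a regular optimality system, the signature of $\hat R_\ell$ at a single time yields a Legendre condition for every index. If it differs from the number of controls, the Morse index is infinite on every subinterval. If the two agree and the data are analytic, the Morse index is finite. An example shows that the last statement fails for $C^\infty$ data.

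**Keywords** Differential-algebraic equation · Self-adjoint pair · Derivative array · Strangeness index · Congruence · Legendre condition · Morse index

## 1 Introduction

We consider the linear-quadratic control problem

$$\mathcal J(z)=\tfrac12x(\bar t)^TMx(\bar t)+\tfrac12\int_{\underline t}^{\bar t}z^THz\,dt=\min!,\qquad z=(x,u),\tag{1}$$

subject to the differential-algebraic equation (DAE)

$$E\dot x=Ax+Bu+f,\qquad x(\underline t)=\underline x,\tag{2}$$

with $n$ equations, $n$ states and $l$ controls. All coefficients are $C^\infty$ on $\mathbb I=[\underline t,\bar t]$, and $M$, $H$ are symmetric. Put $\partial=d/dt$ and $D=[\,A-E\partial\ \ B\,]$, and let $D^*$ be the formal adjoint. The optimality system is then governed by the self-adjoint operator

$$\Phi=\begin{bmatrix}0&D\\ D^*&H\end{bmatrix},\tag{3}$$

acting on $(\lambda,z)$. Up to the sign of $\lambda$, this is the formal optimality system (53) of Kunkel and Mehrmann [10]. If (2) has first been replaced by its strangeness-free reduction, it is the DAE in their necessary conditions (49).

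In the latter case, [10, Theorem 15] shows that the optimality system is regular and strangeness free exactly when a certain symmetric matrix function $\hat R$ is pointwise nonsingular. When $\hat R$ is singular, the system may still be regular, but of higher index. This leads to our question.

*Is there an $\hat R$ for higher index, that is, a nonsingular symmetric matrix function that detects regularity, represents the algebraic part of the system, and carries the Legendre condition?*

The difficulty is that regularity fixes ranks only at the top level of the derivative array. The ranks at lower levels may change, and with them the structure at infinity.

For constant coefficients, the canonical form of [14] is available. For variable coefficients, Kunkel, Mehrmann and Scholz [12] obtained local condensed forms under constant rank assumptions, as well as a global condensed form and reduced models. The closest result to ours is the global canonical form of Kunkel and Mehrmann [11]. It isolates a Hamiltonian part, but leaves a uniquely solvable self-adjoint block of arbitrary index that is not resolved further. Without symmetry, the algebraic part can be made constant if all intermediate ranks are constant [4].

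In control theory, singular problems are treated by the hierarchy of generalized Legendre conditions [5, 8], or by repeated reduction on intervals of constant rank [2]. A general Morse index theory, based on limits of Lagrangian subspaces, is given in [1].

We answer the question affirmatively. Theorem 7 extends the criterion of [10] to every index. Theorem 8 resolves the block left open in [11] and classifies regular self-adjoint DAEs under congruence by invertible differential operators. Such operators are needed because pointwise congruences preserve the index. Theorem 9 shows that, when (3) is regular, one signature at one time decides whether the second variation is locally nonnegative on an open dense set of times or has infinite Morse index on every subinterval.

For constant coefficients, our transformation is the square root of a unipotent matrix used in Karoubi's theorem on Witt groups of polynomial rings, see [13]. The main task is to replace it when the coefficients do not commute with $\partial$. For this we adapt the usual proof of Kashiwara's lemma, see [3].

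Section 2 collects the preliminaries. The criterion and the canonical form are proved in Sect. 3. Section 4 contains the second order conditions and two examples, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Notation

*Smooth* means $C^\infty$, and *analytic* means real analytic near $\mathbb I$. A smooth (analytic) matrix function of constant rank has smooth (analytic) bases of its kernel and range. A *subinterval* is a nonempty open interval in $\mathbb I$, and a *test function* is a smooth function with compact support in a subinterval. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm.

An *operator* is a finite sum $P=\sum p_k\partial^k$ with smooth matrix coefficients. Its formal adjoint is $P^*=\sum(-\partial)^kp_k^T$. Juxtaposition denotes composition, and $P[g]$ denotes application to a function $g$. An operator is *unimodular* if it has a two-sided inverse that is again an operator. We call $\Phi$ and $Q^*\Phi Q$ *congruent* if $Q$ is unimodular, and *pointwise congruent* if $Q$ is a nonsingular matrix function.

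We will constantly use the derivation

$$\delta P=Pt-tP=\sum kp_k\partial^{k-1}.$$

It is surjective and satisfies $\delta(P^*)=-(\delta P)^*$. The order of $P$ is at most $r$ if and only if $\delta^{r+1}P=0$.

### 2.2 DAE theory

Let $\Phi=\mathcal A-\mathcal E\partial$ be of size $m\times m$ and *self-adjoint*, that is,

$$\Phi^*=\Phi,\qquad\text{or equivalently}\qquad \mathcal E^T=-\mathcal E,\quad \mathcal A^T=\mathcal A+\dot{\mathcal E}.\tag{4}$$

Note that $\delta\Phi=-\mathcal E$. Define the derivative array by

$$\Big(\big(\tfrac{d}{dt}\big)^i\Phi[w]\Big)_{i=0}^{\ell}=N_\ell w-M_\ell\,(\dot w,\dots,w^{(\ell+1)}).$$

**Hypothesis 1** There are integers $a$ and $d=m-a$ such that the following hold on $\mathbb I$.

1. $M_\ell$ has corank $a$. Let $Z_2$ be a smooth basis of its corange.
2. $\hat A_2=Z_2^TN_\ell$ has rank $a$. Let $T_2$ be a smooth basis of its kernel.
3. $\mathcal ET_2$ has rank $d$.

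This is the square linear case of [10, Hypothesis 3] with $v=0$. We call $\Phi$ *regular* if it holds for some $\ell$. The least such $\ell$ is the *strangeness index* $\mu$.

We use the following facts from [9, Sect. 3.3]. Hypothesis 1 is invariant under multiplication of $\Phi$ on either side by nonsingular matrix functions. It implies that $\Phi$ is surjective on smooth functions. It also implies that the solutions of $\Phi[w]=0$ are $w=Yc$, $c\in\mathbb R^d$, where the columns of $Y$ are pointwise a basis of $\ker\hat A_2$. Since $Y$ is obtained from $T_2$ and a linear ordinary differential equation, it is analytic if $\Phi$ is.

The next lemma is essentially the splitting of [11]. We need the bound on the order.

**Lemma 2** *A self-adjoint $\Phi$ satisfies Hypothesis 1 at level $\ell$ if and only if it is pointwise congruent to $\operatorname{diag}(\Phi_d,\Phi_a)$, where the coefficient of $\partial$ in $\Phi_d$ is pointwise nonsingular and $\Phi_a$ has an inverse $\Psi$ of order at most $\ell$. One can achieve $\Phi_d=-\Omega\partial$ with $\Omega$ constant, by a transformation that is analytic if $\Phi$ is.*

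*Proof* Assume Hypothesis 1. The blocks of $Z_2^T$ are the coefficients of an operator $Z$ of order at most $\ell$ with $Z\Phi=\hat A_2$. We have $\Phi Y=-\mathcal EY\partial$, and by taking adjoints, $Y^T\Phi=-\partial Y^T\mathcal E$. Thus $\Omega=Y^T\mathcal EY$ commutes with $\partial$ and is constant.

Let $\Omega c=0$ and $y=Yc$. Then $y^T\mathcal E$ annihilates $\ker\hat A_2$, so $y^T\mathcal E=b^T\hat A_2$ with $b$ smooth. It follows that $(y^T+\partial b^TZ)\Phi=0$. Since $\Phi$ is surjective, $y^T=-\partial b^TZ$, that is, $y=Z^*b\,\partial$. Applying this to the constant $1$ gives $y=0$. Hence $\Omega$ is nonsingular.

Let $T$ be a basis of $\ker Y^T\mathcal E$. Then $Q_0=[\,Y\ \ T\,]$ is nonsingular and $Q_0^T\Phi Q_0=\operatorname{diag}(-\Omega\partial,\Phi_a)$. The matrix function

$$\hat A_2T=Z\Phi T=ZQ_0^{-T}\begin{bmatrix}0\\ I\end{bmatrix}\Phi_a$$

is nonsingular, so $\Phi_a$ has a left inverse of order at most $\ell$. Its adjoint is a right inverse.

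For the converse we treat the two blocks separately. The block $\Phi_d$ satisfies the hypothesis with $a=0$. Since $\Phi_a$ is surjective, its array $[\,N_\ell\ \ {-M_\ell}\,]$ has full row rank, so the corank of $M_\ell$ is at most the size of $\Phi_a$. The coefficients of $\Psi$ form a matrix $Z_2^T$ with $Z_2^TM_\ell=0$ and $Z_2^TN_\ell=I$. Thus $\Phi_a$ satisfies the hypothesis with $d=0$. □

In particular, Hypothesis 1 holds for all $\ell\ge\mu$.

### 2.3 Elimination for differential operators

**Lemma 3** *Let $P$ be a $k\times r$ operator on a subinterval $\mathbb J$.*

1. *If $r>k$, then on some subinterval of $\mathbb J$ there is an injective $r\times(r-k)$ operator $X$ with $PX=0$. In particular, $P$ annihilates a nonzero test function.*
2. *If $r=k$ and $P$ is injective on test functions, then on some subinterval of $\mathbb J$ the distributional solutions of $P^*[g]=0$ form a finite-dimensional space.*
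3. *If, in addition, $P$ is analytic and $\mathbb J=(\underline t,\bar t)$, then the solutions in $L^2(\mathbb J)$ form a finite-dimensional space.*

*Proof* After shrinking the interval, a scalar operator either vanishes or has a leading coefficient without zeros. In the second case we can divide by it with remainder. The Euclidean algorithm, carried out by column operations with finitely many shrinkings, gives a unimodular $X_0$ such that $PX_0$ is lower triangular. We may assume that each diagonal entry is zero or has a leading coefficient without zeros. The last $r-k$ columns of $X_0$ prove part 1.

Let $r=k$. If the $j$th diagonal entry vanished, the columns $j,\dots,k$ would have nonzero entries in only $k-j$ rows. Part 1 would then contradict injectivity. Hence $(PX_0)^*[g]=0$ is a triangular system of nonsingular linear differential equations, some possibly of order zero. This proves part 2.

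In the analytic case we run the same algorithm with quotients of analytic functions as coefficients. Only finitely many points have to be removed, and the preceding argument applies on each remaining interval. □

## 3 Self-adjoint DAEs

### 3.1 A derivative array with half-integer exponents

The usual derivative array records the action of $\Phi$ on integer powers of $s=t-t_0$. We use the powers $s^{-j-1/2}$ instead. Write $X_{[k]}=X^{(k)}/k!$ for $k\ge0$ and $X_{[k]}=0$ for $k<0$, and put

$$\Gamma_{ij}=\mathcal A_{[i+j]}+(j+\tfrac12)\,\mathcal E_{[i+j+1]},\qquad i\in\mathbb Z,\ j\ge0.$$

**Definition 4** Let

$$C_\ell=(\Gamma_{-i-1,j})_{i,j=0}^{\ell},\qquad G_\ell=(\Gamma_{ij})_{i,j=0}^{\ell}.$$

If $C_\ell$ has constant rank and $K$ is a smooth basis of its kernel, we set

$$\hat R_\ell=K^TG_\ell K.$$

By (4), $G_\ell$ is symmetric. The matrix $C_\ell$ is block upper triangular with diagonal blocks $(j+\frac12)\mathcal E$. An empty $\hat R_\ell$ counts as nonsingular. For $\ell=0$ we obtain the restriction of $\mathcal A+\frac12\dot{\mathcal E}$ to $\ker\mathcal E$. For the system (52) of [10], this is the matrix $\hat R$.

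To interpret these matrices, let $\mathcal D^m$ be the set of $m\times1$ operators. Each of them has a unique representation

$$X=\sum_k\frac{(-\partial)^k}{k!}\,v_k$$

with smooth functions $v_k$ on the right. We call $v=(v_k)$ the *coefficient vector* of $X$. Define

$$\Theta X=\Phi\,\delta X-\tfrac12\mathcal EX,\qquad \mathbb V=\{X\in\mathcal D^m\mid\Theta X=0\}.$$

For every operator $P$ of suitable size,

$$\Theta(XP)=(\Theta X)P+\Phi X\,\delta P.\tag{5}$$

In particular, $\Theta$ commutes with multiplication by functions on the right.

**Lemma 5** *Let $X,\tilde X\in\mathcal D^m$ have order at most $\ell$ and coefficient vectors $v,\tilde v$.*

1. *$\Theta X$ has order at most $\ell$ and coefficient vector $-C_\ell v$.*
2. *If $X,\tilde X\in\mathbb V$, then $X^*\Phi\tilde X$ is multiplication by the function $v^TG_\ell\tilde v$.*

*Proof* Fix $t_0\in\mathbb I$ and put $s=t-t_0$. The operator

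$$\Phi_0=\tfrac12(s\Phi+\Phi s)=s\Phi-\tfrac12\mathcal E$$

is self-adjoint, and it equals $s^{1/2}\Phi s^{1/2}$ for $s>0$. For a constant vector $c$,

$$\Phi_0[s^{-j-1}c]=\big(s^{-j}\mathcal A+(j+\tfrac12)s^{-j-1}\mathcal E\big)c,$$

and the coefficient of $s^i$ in this function is $\Gamma_{ij}(t_0)c$.

The function $X[1/s]$ differs by a smooth function from its polar part $w=\sum_kv_k(t_0)s^{-k-1}$. Thus the coefficient vector of any operator at $t_0$ can be read off from its action on $1/s$. Since $\delta X=Xs-sX$, we have $\Theta X=\Phi Xs-\Phi_0X$, and therefore

$$(\Theta X)[1/s]=(\Phi X)[1]-\Phi_0\big[X[1/s]\big].\tag{6}$$

Comparing polar parts proves part 1.

For $X,\tilde X\in\mathbb V$, the skew-symmetry of $\mathcal E$ gives

$$\delta(X^*\Phi\tilde X)=-(\Phi\,\delta X)^*\tilde X-X^*\mathcal E\tilde X+X^*\Phi\,\delta\tilde X=(\tfrac12-1+\tfrac12)X^*\mathcal E\tilde X=0.$$

Hence $X^*\Phi\tilde X$ is multiplication by $X^*[h]$, where $h=(\Phi\tilde X)[1]$. By (6), $h=\Phi_0[\tilde w+r]$ with $r$ smooth and $\tilde w$ the polar part of $\tilde X[1/s]$.

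Let $\operatorname{res}$ denote the coefficient of $s^{-1}$. It vanishes on derivatives, so

$$X^*[h](t_0)=\operatorname{res}(w^Th)=\operatorname{res}\big(w^T\Phi_0[\tilde w]\big)+\operatorname{res}\big(\Phi_0[w]^Tr\big).$$

The last term is zero because $C_\ell v=0$ makes $\Phi_0[w]$ smooth. The remaining term is $(v^TG_\ell\tilde v)(t_0)$. □

Suppose that $C_\ell$ has constant rank, and let $V$ be the operator whose columns have the columns of $K$ as coefficient vectors. By Lemma 5, the elements of $\mathbb V$ of order at most $\ell$ are exactly the operators $Vc$, with a uniquely determined smooth function $c$. Moreover,

$$V^*\Phi V=\hat R_\ell.\tag{7}$$

Under a pointwise congruence, $\Theta$ is replaced by $X\mapsto Q_0^T\Theta(Q_0X)$. Left multiplication by $Q_0$ or $Q_0^T$ acts on coefficient vectors as a nonsingular matrix function. Hence the rank of $C_\ell(t)$ is unchanged, and so is $\hat R_\ell$ if we replace $V$ by $Q_0^{-1}V$.

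### 3.2 A criterion for regularity

We begin with the purely algebraic case. If $\Phi$ is unimodular, put $\Psi=\Phi^{-1}$ and $\mathcal N=\Psi\mathcal E$. Applying $\delta$ to $\Phi\Psi=I$ gives $\delta\Psi=\mathcal N\Psi$ and $\delta\mathcal N=\mathcal N^2$. An element $X\in\mathbb V$ satisfies $\delta X=\frac12\mathcal NX$. By induction,

$$\delta^k\Psi=k!\,\mathcal N^k\Psi,\qquad \delta^kX=\tfrac12\cdot\tfrac32\cdots(k-\tfrac12)\,\mathcal N^kX\quad(X\in\mathbb V).\tag{8}$$

**Lemma 6** *Let the self-adjoint operator $\Phi=\mathcal A-\mathcal E\partial$ have an inverse of order at most $\ell$. Then all elements of $\mathbb V$ have order at most $\ell$, the matrix $C_\ell$ has constant corank $m$, the operator $V$ is unimodular, and $\hat R_\ell$ is pointwise nonsingular.*

*Proof* By (8), $\mathcal N^{\ell+1}=0$, and the first assertion follows.

Consider $\theta=\Psi\Theta$, so that $\theta X=\delta X-\frac12\mathcal NX$. We have

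$$\theta(\mathcal N^j\delta^kX)=(j-\tfrac12)\mathcal N^{j+1}\delta^kX+\mathcal N^j\delta^{k+1}X.$$

Thus $\theta^rX$ is a linear combination of the terms $\mathcal N^j\delta^kX$ with $j+k=r$, and it vanishes for large $r$.

By (5), $\theta(X\partial^k)=kX\partial^{k-1}$ for $X\in\mathbb V$. If $\theta^{r+1}X=0$, then $\theta^rX\in\mathbb V$, and $X-(\theta^rX)\partial^r/r!$ is annihilated by $\theta^r$. Induction on $r$ yields

$$\mathcal D^m=\bigoplus_{k\ge0}\mathbb V\,\partial^k.\tag{9}$$

The sum is direct because $\theta^r$ maps $\sum_{k\le r}X_k\partial^k$ to $r!X_r$. It also follows that $\theta$ is surjective.

Now $\mathcal D^m$ is a free right module over $C^\infty(\mathbb I)$, and $\theta$ is a module map. Therefore $\theta$ has a right inverse $\sigma$ that is a module map. For $X$ of order at most $\ell$, the operator $X-\sigma(\Psi\Theta X)$ lies in $\mathbb V$. By Lemma 5, its coefficient vector has the form $(I-LC_\ell)v$ with a smooth matrix function $L$ independent of $X$. Hence $C_\ell(I-LC_\ell)=0$. So $LC_\ell$ is a smooth idempotent with the same kernel as $C_\ell$, and $C_\ell$ has constant corank, say $r$.

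The operator $V$ is now defined and has size $m\times r$. By (9), the map

$$\sum p_k\partial^k\mapsto\sum(Vp_k)\partial^k,$$

which is $P\mapsto VP$, is a bijection from $\mathcal D^r$ onto $\mathcal D^m$. Surjectivity gives an operator $U$ with $VU=I$, and injectivity gives $UV=I$. Lemma 3(1), applied to $V$ and to $U$, shows that $r=m$.

Finally, $\hat R_\ell$ is unimodular by (7). Applying $\hat R_\ell P=I$ to constant vectors shows that it is pointwise nonsingular. □

**Theorem 7** *A self-adjoint operator $\Phi=\mathcal A-\mathcal E\partial$ with smooth coefficients is regular with strangeness index at most $\ell$ if and only if $C_\ell$ has constant rank and $\hat R_\ell$ is pointwise nonsingular. In this case $\hat R_\ell$ has size $a$, and its inertia is independent of $t\in\mathbb I$ and of $\ell\ge\mu$.*

*Proof* Let $\Phi$ be regular with $\mu\le\ell$. We may assume that it has the form given in Lemma 2. The array $C_\ell$ of $\Phi_d$ is nonsingular, and Lemma 6 applies to $\Phi_a$. This gives constant rank and a nonsingular $\hat R_\ell$ of size $a$, whose inertia is constant by continuity. Since all elements of $\mathbb V$ have order at most $\mu$, the same $V$ serves in (7) for every $\ell\ge\mu$.

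Conversely, let $C_\ell$ have constant rank and let $\hat R_\ell$ be nonsingular. Repeated application of $\delta$ to $\Theta X=0$ gives

$$\Phi\,\delta^{k+1}X=(k+\tfrac12)\,\mathcal E\,\delta^kX,\qquad X\in\mathbb V,\ k\ge0.\tag{10}$$

*Step 1: every element of $\mathbb V$ has the form $Vc$.* Suppose that $X\in\mathbb V$ has order $r>\ell$. Then $\delta^rX$ is a nonzero function, and it is annihilated by $\mathcal E$ because of (10). So it lies in $\mathbb V$ and equals $Vc$ for some function $c\ne0$. For $b_{j,k}=(\delta^jV)^*\Phi\,\delta^kX$, equation (10) yields

$$\frac{b_{j,k+1}}{k+\frac12}=(\delta^jV)^*\mathcal E\,\delta^kX=-\frac{b_{j+1,k}}{j+\frac12}.$$

Hence $\hat R_\ell c=b_{0,r}$ is a multiple of $b_{r,0}=0$, a contradiction.

*Step 2: $\delta V=VP$ for some operator $P$.* We show by descending induction that $\delta^kV=VP_k$ for some $P_k$. This is trivial for $k>\ell$. If it holds for $k+1$, then by (10)

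$$\Theta(\delta^kV)=\tfrac{2k}{2k+1}\,\Phi\,\delta^{k+1}V=\tfrac{2k}{2k+1}\,\Phi VP_{k+1}.$$

Choose $P'$ with $\delta P'=\frac{2k}{2k+1}P_{k+1}$. By (5), the columns of $\delta^kV-VP'$ lie in $\mathbb V$, and Step 1 completes the induction.

*Step 3: a pointwise splitting.* Put $U=\hat R_\ell^{-1}V^*\Phi$, so that $UV=I$. Since $\mathcal EV=2\Phi\,\delta V$, we have $\delta(\Phi V)=-\Phi\,\delta V=-\Phi VP$. Taking adjoints gives $\delta U=\tilde PU$ with $\tilde P=\hat R_\ell^{-1}P^*\hat R_\ell$. From $\delta(UV)=0$ we obtain $\tilde P=-P$, and therefore $\delta(VU)=0$.

Thus $\Pi=VU$ is an idempotent matrix function. The operator $\Phi\Pi$ is self-adjoint, so $\Phi\Pi=\Pi^T\Phi$. After a pointwise congruence with bases of the kernel and range of $\Pi$, we have

$$\Pi=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad \Phi=\begin{bmatrix}\Phi_d&0\\0&\Phi_a\end{bmatrix},\qquad V=\Pi V=\begin{bmatrix}0\\V_a\end{bmatrix}.$$

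The identity $\Pi=VU$ shows that $\Psi=V_a\hat R_\ell^{-1}V_a^*$ is a left inverse of $\Phi_a$. By self-adjointness it is also a right inverse. We can now apply (8) to $\Phi_a$. From $\delta^{\ell+1}V_a=0$ we get $\mathcal N^{\ell+1}V_a=0$, and hence $\delta^{\ell+1}\Psi=0$.

A nonzero vector in the kernel of the coefficient of $\partial$ in $\Phi_d$ at some time $t$ would give a vector $(v_0,0,\dots,0)\in\ker C_\ell(t)$ with a nonzero component in the first block. This is excluded by the form of $V$. Lemma 2 now gives regularity with $\mu\le\ell$. □

### 3.3 The canonical form

For regular $\Phi$, let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $\hat R_\mu$. Since $\Omega$ in Lemma 2 is skew-symmetric and nonsingular, $d=2p$ is even.

**Theorem 8** *Let $\Phi=\mathcal A-\mathcal E\partial$ be smooth, self-adjoint and regular with strangeness index $\mu$. Then there is a unimodular operator $Q$ of order at most $\mu$, defined on all of $\mathbb I$, such that*

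$$Q^*\Phi Q=\begin{bmatrix}J\partial&0&0\\0&I_{n_+}&0\\0&0&-I_{n_-}\end{bmatrix},\qquad J=\begin{bmatrix}0&-I_p\\I_p&0\end{bmatrix}.\tag{11}$$

*If $\Phi$ is analytic, then $Q$ and $Q^{-1}$ can be chosen analytic. Two regular self-adjoint operators of this form are congruent if and only if they have the same triple $(p,n_+,n_-)$.*

*Proof* Take $Q_0$ from Lemma 2, with the basis $Y$ chosen so that $-\Omega=J$. Lemma 6 gives a unimodular $V$ of order at most $\mu$ with $V^*\Phi_aV=\hat R_\mu$. If $S$ solves

$$\dot S=-\tfrac12\hat R_\mu^{-1}\dot{\hat R}_\mu S,$$

then $S^T\hat R_\mu S$ is constant. A suitable initial value makes it $\operatorname{diag}(I_{n_+},-I_{n_-})$. Then $Q=Q_0\operatorname{diag}(I,VS)$ satisfies (11). All steps preserve analyticity, including the inversion $V^{-1}=\hat R_\mu^{-1}V^*\Phi_a$.

It remains to show that the triple is a congruence invariant. The number $2p$ is the dimension of the kernel of $\Phi$. Write $Q^{-1}[w]=(\xi,\eta,y_+,y_-)$ according to (11), and define operators $P_\pm$ with $p+n_\pm$ rows by

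$$P_\pm[w]=\big((\eta\pm\dot\xi)/\sqrt2,\ y_\pm\big).$$

For all $w$ that vanish to a sufficiently high fixed order at both endpoints, integration by parts gives

$$\langle w,\Phi[w]\rangle=\|P_+[w]\|^2-\|P_-[w]\|^2.\tag{12}$$

Moreover, a test function annihilated by both $P_+$ and $P_-$ is zero.

Suppose that $\Phi$ is also congruent to a form (11) with $\tilde n_->n_-$, and let $\tilde P_\pm$ be the corresponding operators. Together, $P_-$ and $\tilde P_+$ have fewer than $m$ rows. By Lemma 3 they annihilate a common test function $w\ne0$. Then

$$0<\|P_+[w]\|^2=\langle w,\Phi[w]\rangle=-\|\tilde P_-[w]\|^2,$$

which is impossible. □

The substitution $w=Q[\tilde w]$, together with application of $Q^*$, is thus an index reduction that is bijective on smooth solutions and preserves self-adjointness.

## 4 Second order conditions

### 4.1 A Legendre condition for arbitrary index

We return to (1), (2) and the operator (3), with no assumption on the constraint alone. The second variation is $q(z)=2\mathcal J(z)$ on the solutions of $D[z]=0$. A *variation in $\mathbb J$* is a test function $z$ in the subinterval $\mathbb J$ with $D[z]=0$. The *Morse index on $\mathbb J$* is the supremum of the dimensions of spaces of such variations on which $q$ is negative definite.

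We say that $q$ has *$r$ negative functional directions in $\mathbb J$* if, on some subinterval of $\mathbb J$, there is an operator $X$ with $r$ columns such that $DX=0$ and $q(X[g])<0$ for all test functions $g\neq0$. The next result is an analogue of the inertia formula for finite-dimensional saddle point matrices [6].

**Theorem 9** *Let the operator (3) be regular with strangeness index $\mu$, and put*

$$\kappa=\tfrac12\big(l-(n_+-n_-)\big),$$

*where $n_+-n_-$ is the signature of $\hat R_\ell(t)$ for any $t\in\mathbb I$ and any $\ell\ge\mu$.*

1. *In every subinterval, the maximal number of negative functional directions equals $\kappa$. In particular, $\kappa\geq0$, and if $\kappa>0$ the Morse index is infinite on every subinterval.*
2. *If $\kappa=0$, then every subinterval contains a subinterval on which the Morse index is zero.*
3. *If $\kappa=0$ and $E,A,B,H$ are analytic, then $q$ is nonnegative on a subspace of finite codimension in the space of all smooth solutions of $D[z]=0$ on $\mathbb I$.*

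*Proof* Since $2p+n_++n_-=2n+l$, the operator $P_-$ has $n+\kappa$ rows and $P_+$ has $n+l-\kappa$ rows. Let $z$ be a variation, let $\lambda$ be any test function, and put $w=(\lambda,z)$. By (3) and (12),

$$q(z)=\|P_+[w]\|^2-\|P_-[w]\|^2.\tag{13}$$

Suppose that $X$ provides $r>\kappa$ negative functional directions, where $r=0$ is allowed. The operator $(\lambda,g)\mapsto P_-[(\lambda,X[g])]$ has more columns than rows, so it annihilates a nonzero test function $(\lambda,g)$. By (13), $q(X[g])\ge0$, and hence $g=0$. Then (13) gives $P_+[w]=0$, so $w=0$, a contradiction. This proves $\kappa\ge0$ and the upper bound.

For the lower bound, let $\kappa>0$. The operator $w\mapsto(P_+[w],D[z])$ has $2n+l$ columns and $2n+l-\kappa$ rows. By Lemma 3, on some subinterval of any given one, it annihilates an injective operator with $\kappa$ columns. For nonzero test functions $w$ in the range of that operator, $q(z)=-\|P_-[w]\|^2<0$. Its $z$-component is the required $X$. This proves part 1.

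Now let $\kappa=0$. The operator $F$ given by $F[\lambda]=P_-[(\lambda,0)]$ is square. It is injective on test functions, by (13) with $z=0$. For a variation $z$ in $\mathbb J$ and every test function $\lambda$ in $\mathbb J$, we have

$$q(z)\ge-\big\|F[\lambda]+P_-[(0,z)]\big\|^2.\tag{14}$$

The orthogonal complement of the functions $F[\lambda]$ is

$$\mathbb W=\{g\in L^2(\mathbb J)\mid F^*[g]=0\}.$$

Therefore $q(z)\ge0$ whenever $P_-[(0,z)]\perp\mathbb W$, and the Morse index on $\mathbb J$ is at most $\dim\mathbb W$. By Lemma 3(2), every subinterval contains some $\mathbb J$ for which this dimension is finite. Variations with disjoint supports are $q$-orthogonal. So among $\dim\mathbb W+1$ disjoint subintervals of $\mathbb J$, at least one has Morse index zero. This proves part 2.

In the analytic case $F$ is analytic by Theorem 8. By Lemma 3(3), $\mathbb W$ is finite-dimensional for $\mathbb J=(\underline t,\bar t)$. Inequality (14) remains valid for all solutions $z$ that vanish to a sufficiently high fixed order at both endpoints. These form a subspace of finite codimension, and part 3 follows. □

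**Corollary 10** *Let (3) be regular with strangeness index $\mu\le\ell$. If (1), (2) has a minimum, then the matrix*

$$\begin{bmatrix}G_\ell(t)&C_\ell(t)^T\\ C_\ell(t)&0\end{bmatrix}$$

*has signature $l$ for every $t\in\mathbb I$. It has this signature for every $t$ as soon as it has it for one $t$.*

*Proof* At a minimum, $q\ge0$ on all variations, so $\kappa=0$. The signature of a bordered matrix equals that of the restriction of $G_\ell$ to $\ker C_\ell$, which is constant by Theorem 7. □

The test uses only derivatives of the given coefficients at one time. It requires neither a reduction of the constraint nor smooth bases.

### 4.2 Examples

The two examples show the limits of Theorems 8 and 9. They were suggested by the indefinite inner products of singular solitons [7] and by the motion of poles in [15].

**Example 11** On $\mathbb I=[-1,1]$, consider

$$\dot x=u_1+tu_2,\qquad q=\int(\gamma u_1^2+2xu_2)\,dt,$$

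where $\gamma$ is smooth and nowhere equal to $1$. The system $\Phi[w]=g$ reads

$$u_1+tu_2-\dot x=g_1,\quad \dot\lambda+u_2=g_2,\quad \lambda+\gamma u_1=g_3,\quad t\lambda+x=g_4.$$

Eliminating $x$ and $u_2$ gives $\lambda+u_1=g_1-tg_2+\dot g_4$. Hence $\Phi$ has an inverse of order at most two and is regular, although $\hat R_0=\operatorname{diag}(\gamma,0)$ may change its rank.

On subintervals not containing $0$, the functions $x$ and $u_1$ can be chosen freely, and

$$q=\int\big((\gamma-1)u_1^2+(u_1-x/t)^2\big)\,dt.$$

Thus $\kappa=0$ if $\gamma>1$, and $\kappa>0$ if $\gamma<1$. In the second case the classical Legendre condition detects the failure only where $\gamma<0$, whereas the signature detects it at every time.

Every neighborhood of $0$ contains a negative variation, whatever $\gamma$ is. To see this, let $x$ be a test function equal to $1$ near $0$, and let $\psi$ be a test function with integral $1$. Put

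$$u_2=-\frac c\rho\,\psi\Big(\frac t\rho\Big),\qquad u_1=\dot x-tu_2.$$

As $\rho\to0$, we have $tu_2\to0$ in $L^2$, so $q\to\int\gamma\dot x^2\,dt-2c$. This is negative for large $c$. Hence $\kappa=0$ is not sufficient for a minimum, even though the homogeneous optimality DAE has only the trivial solution on every subinterval.

The example also shows that Theorem 8 is specific to first order operators. Let $\gamma=2$ and take $g_1=g_3=0$. Eliminating $u_1$ and $\lambda$ leaves a unimodular self-adjoint operator of order two in $(x,u_2)$, whose quadratic form is $q$. Its Morse index is positive by the above and finite by Theorem 9. It is therefore not congruent to a constant symmetric matrix, whose Morse index is zero or infinite.

**Example 12** Theorem 9(3) fails for smooth data. Choose infinitely many disjoint subintervals $\mathbb J_j$ with midpoints $t_j$, leaving some subinterval uncovered. Let $\varepsilon_j\geq0$ be smooth and positive exactly on $\mathbb J_j$, with $C^j$ norm at most $2^{-j}$. The functions $\varepsilon=\sum\varepsilon_j$ and $\varphi=\sum(t-t_j)\varepsilon_j$ are smooth and satisfy

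$$\varepsilon\dot\varphi-\varphi\dot\varepsilon=\varepsilon^2.\tag{15}$$

Identify $\mathbb R^2$ with $\mathbb C$. For complex $z=(x_1,x_2,u)$, so that $n=4$ and $l=2$, consider

$$D_1[z]=u-\dot x_1,\qquad D_2[z]=ix_2+\varepsilon x_1+\varphi u-\varepsilon\dot x_2,$$

$$q=\int\big(|x_1|^2+2\operatorname{Re}(\bar x_2u)\big)\,dt.$$

Here $E$ has nonconstant rank, which Theorem 9 permits. We have $H^2=I$ and

$$HD_2^*[\lambda]=\big(\varepsilon\lambda,\ \varphi\lambda,\ \tfrac{d}{dt}(\varepsilon\lambda)-i\lambda\big).$$

With (15), this gives

$$DHD^*=\begin{bmatrix}-\partial^2&-i\\ i&0\end{bmatrix}.\tag{16}$$

This Schur complement is unimodular. Hence $\Phi$ is unimodular, and it is regular by Lemma 2. On the uncovered subinterval, $x_2=0$ and $q\ge0$. So $\kappa=0$.

On $\mathbb J_j$, the equation $D_2[z]=0$ reads

$$\dot x_2=(i/\varepsilon)x_2+x_1+(t-t_j)u.$$

Multiplication of $z$ by $\exp(-i\int dt/\varepsilon)$ removes the first term on the right and preserves $q$. The construction of Example 11, with $\gamma=1$, then gives a test function $z$ in $\mathbb J_j$ with $D_2[z]=0$ and $q(z)<0$. Put

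$$\tilde z=z-iHD_2^*D_1[z].$$

By (16), $D_1[\tilde z]=D_2[\tilde z]=0$. Since $D_2[z]=0$ and $D_2HD_2^*=0$, we also have $q(\tilde z)=q(z)$. Thus every $\mathbb J_j$ contains a negative variation, and the Morse index on $(\underline t,\bar t)$ is infinite.

## 5 Conclusions

For linear self-adjoint DAEs with smooth coefficients, the matrix $\hat R$ of [10] has a counterpart for every index. It characterizes regularity, and its inertia, together with the dimension of the solution space, classifies regular systems under unimodular congruence. For control problems with a regular optimality system, its signature gives a necessary second order condition that can be checked at a single time. For analytic data, this condition is equivalent to finiteness of the Morse index.

The condition does not determine the value of the Morse index and is not sufficient for a minimum. Whether a comparable canonical form exists for nonlinear optimality systems is left open.

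## References

1. Agrachev A, Beschastnyi I (2018) Jacobi fields in optimal control I: Morse and Maslov indices. arXiv:1810.02960
2. Clements DJ, Anderson BDO (1978) Singular optimal control: the linear-quadratic problem. Springer, Berlin
3. Coutinho SC (1995) A primer of algebraic D-modules. Cambridge University Press, Cambridge
4. Estévez Schwarz D, Lamour R, März R (2025) Regular linear time varying DAEs are equivalent to DAEs in strong standard canonical form. arXiv:2504.03658
5. Goh BS (1966) Necessary conditions for singular extremals involving multiple control variables. SIAM J Control 4:716–731
6. Gould NIM (1985) On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. Math Program 32:90–99
7. Grinevich PG, Novikov SP (2013) Singular soliton operators and indefinite metrics. Bull Braz Math Soc 44:809–840
8. Kelley HJ, Kopp RE, Moyer HG (1967) Singular extremals. In: Leitmann G (ed) Topics in optimization. Academic Press, New York, pp 63–101
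9. Kunkel P, Mehrmann V (2006) Differential-algebraic equations. Analysis and numerical solution. EMS Publishing House, Zürich
10. Kunkel P, Mehrmann V (2008) Optimal control for unstructured nonlinear differential-algebraic equations of arbitrary index. Math Control Signals Syst 20:227–269
11. Kunkel P, Mehrmann V (2023) Local and global canonical forms for differential-algebraic equations with symmetries. Vietnam J Math 51:177–198. arXiv:2201.01575
12. Kunkel P, Mehrmann V, Scholz L (2014) Self-adjoint differential-algebraic equations. Math Control Signals Syst 26:47–76
13. Ojanguren M (1984) On Karoubi's theorem: $W(A)=W(A[t])$. Arch Math 43:328–331
14. Thompson RC (1991) Pencils of complex and real symmetric and skew matrices. Linear Algebra Appl 147:323–371
15. Wilson G (1998) Collisions of Calogero–Moser particles and an adelic Grassmannian. Invent Math 133:1–41
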